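# Beyond Exact Recovery: Sharp Error Rates of the Modified Nuclear Norm with Fewer Samples than Pixels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified nuclear norm (MNN) of a multiband image is the nuclear norm of its filtered version. We ask how accurately it completes an image when there are fewer samples than pixels, so that exact recovery is impossible. For low-rank images with $C^s$ factors in dimension $d\ge2$, and elliptic filters of order $k\ge d/2$, we determine the worst-case mean absolute error up to logarithmic factors. The same rate holds when any fixed fraction of the samples below one half is corrupted. For $k=s/2$, the MNN is as accurate as if all $m$ samples came from one band. For larger $k$, its error eventually stops improving as bands are added. We also separate the MNN from additive regularization. For planar images with $n_2\le\sqrt m$ bands and $s\le2$, the gradient MNN has error $m^{-s/2}$, whereas nuclear norm plus total variation has error at least $(m/n_2)^{-s/2}$ for every trade-off parameter.

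## I. Introduction

An image with $n_1$ pixels and $n_2$ bands is a matrix $X$ that typically has low rank and smooth columns. The traditional way to use both properties is the additive regularizer
$$\|X\|_*+\beta\,\mathcal S(X),\tag{1}$$
where $\mathcal S$ is total variation (TV) or a Sobolev seminorm. Extending correlated total variation [2], [3], Peng, Luo, Cao, Xu and Meng [1] replace (1) by
$$\|X\|_{\rm MNN}=\|AX\|_*,\tag{2}$$
where $A$ is a filter such as a difference operator or a Laplacian.

The theorems stated in [1] concern exact recovery, and their sample bounds do not improve on those for the nuclear norm. They require more samples than pixels. Yet the experiments in [1] go down to a 2% sampling rate on a 31-band image, where more than half of the pixels are unobserved in every band. This suggests a question. *With fewer samples than pixels, how much does the MNN gain by sharing samples across bands, and can a well-tuned sum (1) gain as much?* Our contributions are as follows.

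**Theory:** We prove upper and lower bounds, matching up to logarithms, on the error of MNN matrix completion (MC) and of MNN robust PCA (RPCA) with missing entries. The resolution $n_1$ enters only through logarithms.

**Modeling:** We show that (1) misses the minimax rate by a power of $n_2$ for every $\beta$, in regimes where the MNN attains it.

**Operator:** We determine the best filter order. The Laplacian is better than the gradient on smooth images and worse on rough ones.

The MNN is a multi-task trace norm [4] in a Sobolev space. The trace norm bounds of Maurer and Pontil [5] and Boursier et al. [6] keep a term that does not decrease as tasks are added, even without noise. Koltchinskii and Rangel [7] analyze additive penalties for noisy smooth low-rank matrices. Oymak et al. [8] showed, for generic linear measurements, that a sum of norms does essentially no better than its best term. Wang et al. [3] argue for fused regularizers through lower bounds on sample complexity. Here we prove a separation, using an upper bound for (2) and a lower bound for (1).

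For one band, the optimal rate from random samples is known [9], as are the doubling of convergence rates for smooth functions [10], [11] and their saturation [12]. Our proofs adapt the sampling-inequality and doubling arguments of that literature to a non-Hilbertian norm. They do not use the theorems of [1]–[3].

## II. The MNN with Fewer Samples than Pixels

### A. Motivations

The pixels form the periodic grid $G=(L^{-1}\mathbb Z/\mathbb Z)^d\subset\mathbb T^d$, where $d\ge2$ and $n_1=L^d$. For vectors and matrices, $|\cdot|_q$ and $\langle\cdot,\cdot\rangle$ denote the entrywise $\ell_q$ norm and inner product *with sums replaced by averages*. Thus $|\hat X-X_0|_1$ is the mean absolute error. The operator, Frobenius and nuclear norms $\|\cdot\|,\|\cdot\|_F,\|\cdot\|_*$ are not normalized.

Each entry belongs to the observed set $\Omega$ with probability $p$. Let $N=pn_1$ be the expected number of samples per band, and let $m=Nn_2$. Put
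$$\mathcal N(X)=\frac{\|AX\|_*}{\sqrt{n_1n_2}},\qquad |X|_\Omega=\frac1m\sum_{(x,j)\in\Omega}|X_{xj}|.$$
For a filter of order $k$, define
$$\tau=N^{k/d}\sqrt{\min\{N,n_2\}},\qquad \ell=\log(n_1n_2),\qquad K=\ell^{1+2k/d}.\tag{3}$$

*Remark 1:* The following heuristic explains $\tau$. Consider a detail of amplitude $t$ and frequency $J$ that is common to all bands. Keeping it adds about $\min\{tJ^k,(tJ^k)^2\}$ to the MNN of a rank-one image of unit size. Discarding it and fitting its samples by separate bumps in each band adds about $t\tau$. The MNN chooses the cheaper option.

### B. Theoretical Guarantees

#### 1) Models

Call $X$ an *interpolant* if $X=X_0$ on $\Omega$. Let $M$ be the observed, possibly corrupted, data. The two models are
$$\hat X\in\arg\min\{\mathcal N(X):X\text{ is an interpolant}\},\tag{4}$$
$$\hat X\in\arg\min_X\ \mathcal N(X)+\lambda|M-X|_\Omega.\tag{5}$$
Model (4) is the MNN-MC model of [1]. Model (5) is their MNN-RPCA model with missing entries allowed. Our bounds hold for every minimizer.

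#### 2) Assumptions

Replacing $A$ by $(A^TA)^{1/2}$ changes neither $\|AX\|_*$ nor $\|AX\|_F$, so we take $A$ symmetric and positive semidefinite.

**Assumption 1 (Filter Order).** The operator $A$ is a convolution with symbol $a(\xi)\ge|\xi|^k/\kappa$ for $\xi\in\mathbb Z^d\cap(-L/2,L/2]^d$, where $k\ge d/2$. Every trigonometric polynomial $f$ with frequencies of length at most $J$ satisfies $|A^2f|_\infty\le\kappa^2J^{2k}\sup_{\mathbb T^d}|f|$.

Testing on cosines gives $a(\xi)\le\kappa|\xi|^k$. Examples are given in Section II-C.

**Assumption 2 (Low Rank and Smoothness).** The matrix $X_0$ belongs to the class $\mathcal F_s$ of sums $\sum_iu_iv_i^T$ with at most $r$ terms such that:

- each $u_i$ is the restriction to $G$ of a function of $C^s(\mathbb T^d)$ norm at most $B$, and $|v_i|_\infty\le B$;
- the covariance matrix of the $u_i$ over pixels and the Gram matrix $(\langle v_i,v_j\rangle)$ are both $\succeq I$.

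Here $s>0$, and $B$ exceeds a constant depending on $s$ and $d$.

**Assumption 3 (Random Sampling).** Entries are observed independently, and $N\ge\ell^9$. Each observed entry is corrupted independently with probability $\rho<1/2$. The corrupted values are arbitrary. In model (4), $\rho=0$.

Constants $c,C>0$ depend only on $d,k,\kappa,s,r,B,\rho$, and $n_1$ is assumed to exceed such a constant. "With high probability" means with probability at least $1-C/\ell$. Assumptions 1 and 3 are in force throughout.

#### 3) Main Results

The first result needs no rank or incoherence condition.

**Theorem 1 (Oracle Inequalities).** Let $X_0$ be any fixed matrix. With high probability, model (4) satisfies
$$|\hat X-X_0|_1\le CK^2\min_X\big\{\mathcal N(X)/\tau+|X_0-X|_2\big\},$$
and model (5) with a fixed $0<\lambda\le\tau/K$ satisfies
$$|\hat X-X_0|_1\le C\ell\min_X\big\{\mathcal N(X)/\lambda+|X_0-X|_1\big\}.$$

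The sharp rate on $\mathcal F_s$ is
$$\mathcal E=\begin{cases}\tau^{-s/k},&0<s\le k,\\ \tau^{-s/(2k-s)}+m^{-s/d},&k<s<2k,\\ m^{-2k/d},&s\ge2k.\end{cases}\tag{6}$$

**Theorem 2 (MNN Upper Bound).** Let $X_0\in\mathcal F_s$. With high probability, $|\hat X-X_0|_1\le\ell^C\mathcal E$ for model (4), and for model (5) with
$$\lambda=\min\{\tau/(4K),\ \ell^2m^{(2k-s)_+/d}\}.\tag{7}$$

**Theorem 3 (Lower Bounds).** Let $\rho=0$ and $m\le n_1/\ell^2$.

(a) For every estimator, some $X_0\in\mathcal F_s$ gives $|\hat X-X_0|_1\ge\ell^{-C}m^{-s/d}$ with high probability.

(b) Suppose that the estimator always satisfies $\mathcal N(\hat X)\le\mathcal N(X)$ for all interpolants $X$. Then some $X_0\in\mathcal F_s$ gives $|\hat X-X_0|_1\ge\ell^{-C}\mathcal E$ with high probability.

Part (b) covers (4), model (5) with any $\lambda$, and MNN-penalized least squares with any weight. Hence no tuning improves (6).

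**Theorem 4 (Additive Models).** Let $\rho=0$ and $m\le n_1/\ell^2$. For each choice of $\mathcal S$ below, there is a rank-one $X_0\in\mathcal F_s$ with the following property. With high probability, simultaneously for all $\beta\ge0$, every minimizer $\hat X$ of (1) over interpolants satisfies:

(a) $|\hat X-X_0|_1\ge\ell^{-C}\,(n_2m^{-2k/d})^{\min\{1,s/(2k)\}}$, if $\mathcal S(X)=\|AX\|_F$;

(b) $|\hat X-X_0|_1\ge cN^{-s/d}$, if $\mathcal S$ is the anisotropic spatial TV.

The same bounds hold if the constraint is replaced by a nonnegative data term that vanishes on interpolants.

Substituting into (6) gives the comparison.

**Corollary 1.** Let $m\le n_1/\ell^2$, and ignore logarithmic factors.

1. If $s=2k$, the MNN attains the minimax rate $m^{-s/d}$. Both additive models are worse by a factor of at least $n_2$.
2. If $d=2$, $k=1$, $s\le2$ and $n_2\le N$, the MNN attains the minimax rate $m^{-s/2}$. Both additive models have error at least $N^{-s/2}$, the rate obtained by completing each band separately.

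### C. Choice of the Transformation Operator

Let $D_if(x)=L(f(x+e_i/L)-f(x))$ and $\Delta=\sum_iD_i^TD_i$. The filter $A=\Delta^{k/2}$ corresponds to the stacked gradient for $k=1$ and to the discrete Laplacian for $k=2$.

These filters satisfy Assumption 1 for every real $k\ge d/2$. The symbol of $\Delta$ is at least $16|\xi|^2$. For integer $k$, the bound on $A^2f$ follows from Bernstein's inequality for trigonometric polynomials. For other $k$, let $\vartheta=k-\lfloor k\rfloor$ and $g=\Delta^{\lfloor k\rfloor}f$, and use
$$\Delta^\vartheta g=c_\vartheta\int_0^\infty\frac{g-e^{-t\Delta}g}{t^{1+\vartheta}}\,dt,\qquad |g-e^{-t\Delta}g|_\infty\le\min\{2|g|_\infty,\,t|\Delta g|_\infty\}.$$

For planar images with $n_2\le N$, formula (6) becomes:

| Filter | $s\le2$ | $2<s<4$ | $s\ge4$ |
|---|---|---|---|
| Gradient | $m^{-s/2}$ | $m^{-1}$ | $m^{-1}$ |
| Laplacian | $(m/\sqrt{n_2})^{-s/2}$ | $(m/\sqrt{n_2})^{-s/(4-s)}+m^{-s/2}$ | $m^{-2}$ |

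The Laplacian is minimax optimal for $5/2\le s\le4$, but it loses a factor $n_2^{s/4}$ for $s\le2$.

*Remark 2:* If $k>s/2$, then $\mathcal E$ stays above a power of $N$ however many bands are added. If $k<s/2$, the rate saturates. Thus, for $s\ge d$, the order $k=s/2$ is the only one in our range that is optimal for all $N$ and $n_2$. For a single band, by contrast, every $k\ge s/2$ is optimal.

## III. Conclusion

The MNN shares samples across bands at the rate (6). With a suitable filter this rate is minimax optimal, and no weighting of (1) attains it. The results concern mean absolute error on periodic grids. The logarithmic factors and the dependence on the rank are not optimized. Filters whose symbols vanish away from the origin, such as the Sobel filter, are not covered.

## Appendix A. Mathematical Prerequisites

Put $\eta=m^{-k/d}$. Since $k\ge d/2$ and $N\ge\ell^9$,
$$4\ell^2K\le\tau\le1/\eta.\tag{8}$$

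We use two standard probabilistic tools.

*Matrix Bernstein inequality* [13, Thm. 1.6]. Let $Y_i$ be independent centered matrices whose two dimensions sum to at most $2n_1n_2$. Suppose that $\|Y_i\|\le b$, and that $\sum\mathbb EY_iY_i^T$ and $\sum\mathbb EY_i^TY_i$ have norm at most $\sigma^2$. Integrating the tail bound gives
$$\big(\mathbb E\|\textstyle\sum Y_i\|^\ell\big)^{1/\ell}\le C(\sigma\sqrt\ell+b\ell).\tag{9}$$
Diagonal matrices give the same bound for the maximum of at most $n_1n_2$ scalar sums.

*Symmetrization and contraction* [14, Lemma 6.3, Thm. 4.12]. The $L^\ell$ norm of the supremum of the absolute value of a centered empirical process is at most twice that of its Rademacher symmetrization. Removing 1-Lipschitz functions that vanish at zero from the Rademacher process costs another factor of two.

**Lemma 1.** Let $\|u\|_{C^s}\le C$ and $1\le J\le m$. Then $u=u^\flat+u^\sharp$, where $|u^\sharp|_\infty\le CJ^{-s}$ and:

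- if $s\le k$, then $|Au^\flat|_2\le C\ell J^{k-s}$;
- if $k<s\le2k$, then $|Au^\sharp|_2\le CJ^{k-s}$, $|A^2u^\flat|_\infty\le C\ell J^{2k-s}$, and $|Au|_2\le C$.

*Proof.* By Jackson's theorem, $u=\sum_{i\ge0}u^{(i)}$, where $u^{(i)}$ has frequencies of length at most $2^i$ and $\sup|u^{(i)}|\le C2^{-is}$. Assumption 1 gives $|A^2u^{(i)}|_\infty\le C2^{i(2k-s)}$. The identity $|Af|_2^2=\langle f,A^2f\rangle$ then gives $|Au^{(i)}|_2\le C2^{i(k-s)}$. Take $u^\flat=\sum_{2^i\le J}u^{(i)}$ and sum these bounds. ∎

**Lemma 2.** Let $U,V$ have the same number of orthonormal columns, and put $\Pi^\perp=I-UU^T$ and $P^\perp=I-VV^T$. For any $Y$, the number $\delta=\|Y\|_*-\operatorname{tr}(U^TYV)$ satisfies
$$\|\Pi^\perp YP^\perp\|_*\le\delta,\qquad\|\Pi^\perp Y\|_F^2\le2\delta\|Y\|_*.$$

*Proof.* Write $Y=F_1F_2^T$ with $\|F_1\|_F^2=\|F_2\|_F^2=\|Y\|_*$. Then
$$2\delta=\|\Pi^\perp F_1\|_F^2+\|P^\perp F_2\|_F^2+\|U^TF_1-V^TF_2\|_F^2.$$
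Both claims follow because the nuclear norm of a product is at most the product of the Frobenius norms. ∎

## Appendix B. Two Key Lemmas

### A. A Sampling Inequality

Let $\omega_{xj}$ equal $1$ at clean observations, $-1$ at corrupted ones, and $0$ elsewhere. Put
$$Q(H)=\frac1m\sum_{x,j}\omega_{xj}|H_{xj}|,\qquad\gamma=1-2\rho.$$
Then $\mathbb EQ(H)=\gamma|H|_1$.

Let $\Pi,P$ be the orthogonal projections onto the column and row spaces of $AX_0$, where $X_0\in\mathcal F_s$ and $k<s\le2k$. We also allow $\Pi=P=0$. Define
$$\mathcal N_\perp(H)=\frac{\|\Pi^\perp AHP^\perp\|_*}{\sqrt{n_1n_2}},\qquad\Gamma(H)=\eta|AHP|_2+\frac{\mathcal N_\perp(H)}\tau.$$

**Lemma 3.** With probability at least $1-(n_1n_2)^{-10}$, every $H$ satisfies
$$Q(H)\ge\tfrac\gamma2|H|_1-K\Gamma(H).$$

*Proof.* Let $E_{xj}=\varepsilon_{xj}|\omega_{xj}|/p$, with independent random signs $\varepsilon_{xj}$. Let $\mathcal K=\{H:|H|_1+K\Gamma(H)\le1\}$. We will prove
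$$\Big\|\sup_{H\in\mathcal K}|\langle E,H\rangle|\Big\|_{L^\ell}\le C\ell^{-1/2}.\tag{10}$$
Symmetrization and contraction then give the same bound for $\sup_{\mathcal K}|Q-\mathbb EQ|$. By Markov's inequality, this supremum exceeds $\gamma/2$ with probability at most $(C\ell^{-1/2})^\ell\le e^{-10\ell}$. The lemma follows by homogeneity.

*Step 1: Two frequency cutoffs.* Let $J_0^d=N/\ell^2$ and $J_1^d=m/\ell^2$. Let $S_i$ project onto the frequencies $|\xi|\le J_i$, and let $T_i$ have symbol $a(\xi)^{-1}\mathbf 1\{|\xi|>J_i\}$. Then $I=S_i+AT_i$, and the entries of $S_i$ are bounded by $CJ_i^d/n_1$. Since $2k\ge d$,
$$\|T_i\|\le CJ_i^{-k},\qquad\|T_i\|_F^2\le CJ_i^{d-2k}\sum_{\xi\ne0}|\xi|^{-d}\le C\ell J_i^{d-2k}.\tag{11}$$
Every column of $T_i$ has Euclidean length $\|T_i\|_F/\sqrt{n_1}$. Assumption 2 bounds the entries of $P$ by $C/n_2$, so $|HP^\perp|_1\le C|H|_1$.

Using $J_1$ on $HP$ and $J_0$ on $HP^\perp$, we obtain
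$$\begin{aligned}\langle E,H\rangle={}&\langle S_1EP,H\rangle+\langle S_0E,HP^\perp\rangle+\langle T_1EP,AHP\rangle\\&+\langle T_0E,\Pi^\perp AHP^\perp\rangle+\langle T_0E,\Pi AHP^\perp\rangle.\end{aligned}$$

*Step 2: The last term.* Write $\Pi AHP^\perp=\sum_iAu_ib_i^T$ and put $H'=HP^\perp-\sum_iu_ib_i^T$. Then $AH'=\Pi^\perp AHP^\perp$.

The covariance condition provides mean-zero vectors $g_i$ with $\langle g_i,u_l\rangle=\mathbf 1\{i=l\}$ and $|g_i|_\infty\le C$. Thus
$$b_i(j)=\langle g_i,(HP^\perp-H')e_j\rangle.$$
Since $g_i$ has mean zero, $|\langle g_i,H'e_j\rangle|\le C|AH'e_j|_2$. Averaging over $j$ gives $|b_i|_1\le C(|H|_1+\mathcal N_\perp(H))$. Consequently,
$$|\langle E,H\rangle|\le C(Z_1+Z_2+Z_5)|H|_1+Z_3|AHP|_2+C(Z_4+Z_5)\mathcal N_\perp(H),\tag{12}$$
where
$$Z_1=|S_1EP|_\infty,\qquad Z_2=|S_0E|_\infty,\qquad Z_3=|T_1EP|_2,$$
$$Z_4=\frac{\|T_0E\|}{\sqrt{n_1n_2}},\qquad Z_5=\max_{i,j}|\langle Ee_j,T_0Au_i\rangle|.$$
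When $\Pi=P=0$, the terms $Z_1,Z_3,Z_5$ are absent.

*Step 3: Moment bounds.* The entries of $E$ are independent and centered, with $|E_{xj}|\le1/p$ and variance $1/p$. We apply (9) and (11).

- For each entry in $Z_1$ or $Z_2$, both $\sigma^2$ and $b$ are at most $C/\ell^2$. Hence $\|Z_1\|_{L^\ell}+\|Z_2\|_{L^\ell}\le C\ell^{-1/2}$.
- For $Z_3$, regarded as the length of a vector, $\sigma^2\le r\|T_1\|_F^2/m$ and $b\le C\|T_1\|_F/m$. Hence $\|Z_3\|_{L^\ell}\le CJ_1^{-k}=CK\eta/\ell$.
- For $Z_4$, $\sigma^2\le\|T_0\|^2/N+\|T_0\|_F^2/m$ and $b\le\|T_0\|_F/(N\sqrt{n_2})$.
- For $Z_5$, the bound $|Au_i|_2\le C$ gives $\sigma^2\le C\|T_0\|^2/N$ and $b\le C\|T_0\|_F/N$.

The last two items yield
$$\|Z_4\|_{L^\ell}+\|Z_5\|_{L^\ell}\le\frac{C\sqrt\ell\,J_0^{-k}}{\sqrt{\min\{N,n_2\}}}=\frac{CK}{\tau\sqrt\ell}.$$
Since $K\le\tau$, these bounds and (12) prove (10). ∎

### B. The Cost of Interpolating Band by Band

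**Lemma 4.** Fix a matrix $W$. Suppose that $1/L\le h\le(N\ell)^{-1/d}$ or $h=1/L$. There is a random matrix $R$, equal to $W$ on $\Omega$, such that
$$\mathbb E|R|_2^2+h^{2k}\,\mathbb E|AR|_2^2\le CNh^d|W|_2^2,$$
$$\mathbb E\,\mathcal N(R)^2\le C\min\{n_2,h^{-d}\}\,Nh^{d-2k}|W|_2^2.$$
In particular, for $h=\max\{1/L,(N\ell)^{-1/d}\}$, with high probability
$$\mathcal N(R)\le K\tau|W|_2.\tag{13}$$

*Proof.* Let $q=\lceil k\rceil+d$. Let $\tilde R(\xi)\in\mathbb C^{n_2}$ collect the Fourier coefficients of the columns of $R$, and put
$$\mathcal W=\sum_\xi(1+h|\xi|)^{2q}|\tilde R(\xi)|_2^2.$$
We have $|R|_2^2+h^{2k}|AR|_2^2\le C\mathcal W$ and $\mathcal N(R)\le\sqrt{n_2}\,|AR|_2$. Splitting $R$ into its rank-one Fourier terms and applying Cauchy–Schwarz also gives
$$\mathcal N(R)\le\sum_\xi a(\xi)|\tilde R(\xi)|_2\le Ch^{-k-d/2}\mathcal W^{1/2}.$$
It therefore suffices to obtain $\mathbb E\mathcal W\le CNh^d|W|_2^2$. For $h=1/L$, take $R=W$ on $\Omega$ and $R=0$ elsewhere.

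Otherwise, fix a smooth function $\phi$ supported in the open unit ball, with $\phi(0)=1$. For $x$ in the sample set $\Omega_j$ of band $j$, define
$$\psi_{xj}(y)=\phi\Big(\frac{y-x}h\Big)\prod_{z\in\Omega_j:\ 0<|z-x|<h}\Big(1-\frac{(y-x)\cdot(z-x)}{|z-x|^2}\Big).$$
This function equals one at $x$ and vanishes on the rest of $\Omega_j$. Set $Re_j=\sum_{x\in\Omega_j}W_{xj}\psi_{xj}$.

On the ball of radius $h$ about $x$, the norm $\sum_{t\le q}h^t\sup|\partial_i^tf|/t!$ is submultiplicative. Each affine factor has norm at most $3h/|z-x|$. Finite differences are bounded by the corresponding derivatives, so
$$|\psi_{xj}|_\infty+h^q|D_i^q\psi_{xj}|_\infty\le C\prod_z\frac{3h}{|z-x|}.$$
These functions are supported within distance $(q+1)h$ of $x$.

Put $h'=2(q+1)h$, and let $\nu_{xj}$ count the other points of $\Omega_j$ within distance $h'$ of $x$. At any pixel where the term indexed by $x$ is nonzero, at most $1+\nu_{xj}\le2^{\nu_{xj}}$ terms are nonzero. Since the symbol of $D_i$ has modulus at least $4|\xi_i|$, Cauchy–Schwarz gives
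$$\mathcal W\le C\Big(|R|_2^2+h^{2q}\sum_i|D_i^qR|_2^2\Big)\le\frac{Ch^d}{n_2}\sum_{(x,j)\in\Omega}W_{xj}^2\prod_{\substack{z\in\Omega_j\\0<|z-x|\le h'}}\frac{Ch^2}{|z-x|^2}.$$
The product is independent of the event $(x,j)\in\Omega$. Because $d\ge2$, its expectation is at most
$$\exp\Big(Cp\sum_{z\in G:\ 0<|z|\le h'}\frac{h^2}{|z|^2}\Big)\le\exp(CNh^d\ell)\le C.$$
This proves the bound on $\mathbb E\mathcal W$.

For the stated choice of $h$, we get $\mathbb E\,\mathcal N(R)^2\le C\ell^{2k/d}\tau^2|W|_2^2$. Markov's inequality gives (13). ∎

## Appendix C. Proofs of the Upper Bounds

### A. Proof of Theorem 1

Let $X$ attain the relevant minimum, and put $W=X_0-X$ and $H=\hat X-X$. The matrix $W$ is deterministic, so $|W|_\Omega\le\ell|W|_1$ with high probability. We use Lemma 3 with $\Pi=P=0$, for which $\Gamma=\mathcal N/\tau$.

In model (4), $X+R$ is an interpolant when $R$ is given by (13). Hence $\mathcal N(H)\le2\mathcal N(X)+K\tau|W|_2$. Also $Q(H)=|W|_\Omega$. Lemma 3 gives
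$$\tfrac12|H|_1\le\ell|W|_1+2K\mathcal N(X)/\tau+K^2|W|_2.$$

In model (5), the entrywise difference $|M-\hat X|-|M-X|$ is at least $|H|-2|W|$ at clean observations and at least $-|H|$ at corrupted ones. Optimality therefore gives
$$\mathcal N(\hat X)+\lambda Q(H)\le\mathcal N(X)+2\lambda|W|_\Omega.\tag{14}$$
Since $\lambda K\le\tau$, Lemma 3 gives $\lambda Q(H)\ge\frac{\gamma\lambda}2|H|_1-\mathcal N(\hat X)-\mathcal N(X)$. Thus
$$\tfrac\gamma2|H|_1\le2\mathcal N(X)/\lambda+2\ell|W|_1.$$
In both cases the triangle inequality completes the proof. ∎

### B. Proof of Theorem 2

If $s\le k$, then (7) gives $\lambda=\tau/(4K)$. Apply Theorem 1 to $X=\sum_iu_i^\flat v_i^T$, using Lemma 1 with $J=\tau^{1/k}$. We have $\mathcal N(X)\le C\ell\tau J^{-s}$ and $|X_0-X|_\infty\le CJ^{-s}$, as required.

The case $s>2k$ follows from $s=2k$. We may therefore assume $k<s\le2k$.

*Step 1: Setup.* Define $\lambda$ by (7) for both models. Put $J=(\lambda/\ell^2)^{1/(2k-s)}$ if $s<2k$, and $J=m^{1/d}$ if $s=2k$. Then
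$$\lambda=\ell^2J^{2k-s},\qquad\eta\le J^{-k},\qquad J^{-s}\le\ell^C\mathcal E.\tag{15}$$
By (8), $\theta=J^{k-s}$ tends to zero as $n_1\to\infty$.

Let $H=\hat X-X_0$ and $e=|H|_1$. Both models satisfy
$$\mathcal N(\hat X)-\mathcal N(X_0)+\lambda Q(H)\le0.\tag{16}$$
For (5), this is (14) with $X=X_0$. For (4), it holds because $Q(H)=0$.

Work on the event of Lemma 3 for the projections of $AX_0$. By (8), $\Gamma\le2\mathcal N/\tau$, so $-\lambda Q(H)\le\frac12\mathcal N(H)$. Hence (16) gives $\mathcal N(\hat X)\le3\mathcal N(X_0)\le C$.

Let $U,V$ contain the singular vectors of $AX_0$. Set $Y=A\hat X/\sqrt{n_1n_2}$ and $\Theta=AH/\sqrt{n_1n_2}$, and define $\delta$ as in Lemma 2. Since $\Pi^\perp\Theta=\Pi^\perp Y$,
$$\mathcal N(\hat X)-\mathcal N(X_0)=\delta+\operatorname{tr}(U^T\Theta V),\qquad\mathcal N_\perp(H)\le\delta,\qquad\|\Pi^\perp\Theta\|_F\le C\sqrt\delta.\tag{17}$$

*Step 2: The block $U^T\Theta V$.* The columns of $U$ have the form $Af_i/\sqrt{n_1}$, where $f_i$ is a linear combination of the $u_l$. Its coefficients are bounded, by the covariance condition and $1=|Af_i|_2^2\ge\kappa^{-2}\operatorname{Var}f_i$. Thus $\|f_i\|_{C^s}\le C$. The columns of $V$ have the form $w_l/\sqrt{n_2}$ with $|w_l|_\infty\le C$.

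Put $g_l=Hw_l/n_2$ and $y=|AHP|_2=\|\Theta V\|_F$. Then $|g_l|_1\le Ce$ and $|Ag_l|_2\le y$. Lemma 1 gives
$$|(U^T\Theta V)_{il}|=|\langle A^2f_i^\flat,g_l\rangle+\langle Af_i^\sharp,Ag_l\rangle|\le C(\lambda e/\ell+\theta y).$$
Together with (17), this yields $y\le C(\sqrt\delta+\lambda e/\ell+\theta y)$. As $\theta$ is small,
$$y\le C(\sqrt\delta+\lambda e/\ell),\qquad|\operatorname{tr}(U^T\Theta V)|\le C(\theta\sqrt\delta+\lambda e/\ell).\tag{18}$$

*Step 3: Conclusion.* Substitute Lemma 3, (17) and (18) into (16). Using $\lambda K\eta\le\lambda K/\tau\le1/4$, we obtain
$$\tfrac34\delta+\tfrac\gamma2\lambda e\le C\lambda e/\ell+C(\theta+\lambda K\eta)\sqrt\delta.$$
Absorb the first term on the right and apply Young's inequality to the second. This gives $\lambda e\le C(\theta+\lambda K\eta)^2$. By (15), $\lambda\eta\le\ell^2\theta$, so
$$e\le C\ell^2K^2J^{-s}\le\ell^C\mathcal E.\qquad∎$$

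## Appendix D. Proofs of the Lower Bounds

All examples have the form $X_0=u\mathbf 1^T$. Write $e=|\hat X-X_0|_1$. By convexity,
$$\mathcal N(\hat X)^2\ge|A\hat X|_2^2\ge|Au|_2^2-2|A^2u|_\infty\,e.\tag{19}$$

For integers $1\le J<L/2$, the functions $\chi_J(x)=\sqrt2\cos(2\pi Jx_1)$ are orthonormal eigenvectors of $A$, with eigenvalues $a_J\asymp J^k$. Both $u=\chi_1$ and $u=\chi_1+J^{-s}\chi_J$ give members of $\mathcal F_s$.

Throughout this appendix, $h=(m\ell)^{-1/d}$. The hypothesis on $m$ gives $hL\ge\ell^{1/d}$.

We will also use the following calculation. If $0<t\le1/2$ and $|R|_2\le t/4$, then $X'=(1-t)\chi_1\mathbf 1^T+R$ satisfies
$$|AX'|_2^2\le a_1^2\big((1-t)^2+t/2\big)+|AR|_2^2\le a_1^2(1-t)+|AR|_2^2.\tag{20}$$

### A. Proof of Theorem 3

**Proof of (a).** We use the standard random-bump argument. Choose $n\ge cm\ell$ disjoint balls of radius $h$, centered at pixels $z_i$. With independent random signs $\varepsilon_i$, put
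$$u(x)=2\cos(2\pi x_1)+h^s\sum_i\varepsilon_i\phi((x-z_i)/h).$$
Every choice of signs gives $X_0\in\mathcal F_s$.

By Markov's inequality, with high probability at least $n/2$ balls contain no sample in any band. Conditionally on the data, the signs in these balls remain independent and uniform. For at least one of its two signs, each such ball contributes at least $ch^{s+d}$ to $e$. Chebyshev's inequality now gives $e\ge ch^s$ with high probability. By averaging, some fixed choice of signs has the same property.

**Proof of (b) for $s<2k$.** Let $J$ be the least integer with $J^{\min\{k,2k-s\}}\ge C_0K\tau$, where $C_0$ is a large constant. Then $\mathcal E\le\ell^CJ^{-s}+m^{-s/d}$. By (a), it suffices to assume $J<L/2$ and find an example with $e\ge cJ^{-s}$.

Put $t=J^{-s}$, $u=\chi_1+t\chi_J$ and $\theta=ta_J$. Then $|Au|_2^2=a_1^2+\theta^2$ and $|A^2u|_\infty\le C\theta^2/t$.

Apply (13) to $W=t\chi_J\mathbf 1^T$. The interpolant $\chi_1\mathbf 1^T+R$ shows that $\mathcal N(\hat X)\le a_1+K\tau t$. Our choice of $J$ gives $K\tau t\le(C/C_0)\min\{\theta,\theta^2\}$. Hence $\mathcal N(\hat X)^2\le a_1^2+\theta^2/2$ for large $C_0$, and (19) gives $e\ge ct$.

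**Proof of (b) for $s\ge2k$.** Put $u=\chi_1$ and $t=a_1^2h^{2k}/2$. The pixels observed in at least one band form a Bernoulli sample of expected size at most $m$.

Apply Lemma 4 to this sample and the single column $t\chi_1$, keeping the present value of $\ell$. With high probability it provides a vector $g$, equal to $t\chi_1$ on the sample, with $|g|_2\le t/4$ and $|Ag|_2^2\le t^2h^{-2k}$.

The interpolant $X'=((1-t)\chi_1+g)\mathbf 1^T$ has rank one. By (20),
$$\mathcal N(X')^2=|AX'|_2^2\le a_1^2(1-t/2).$$
Now (19) gives $e\ge t/6$. ∎

### B. Proof of Theorem 4

Write $\nu(X)=\|X\|_*/\sqrt{n_1n_2}\ge|X|_2$. In each case we construct a number $t$ and an interpolant $X'$, both independent of $\beta$. We show that every matrix $\hat X$ with $e\le ct$ has strictly larger $\nu$ and strictly larger $\mathcal S$ than $X'$. Such a matrix cannot be a minimizer for any $\beta$, with or without a data term.

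**Proof of (a).** Put $\Lambda=h^{-2k}/n_2$, so that $\Lambda\ge N\ell$.

- If $s\ge2k$, take $t=a_1^2/(2\Lambda)$ and $u=\chi_1$.
- If $s<2k$, take $J=\lceil(2\kappa^2\Lambda)^{1/(2k)}\rceil$, $t=J^{-s}$ and $u=\chi_1+t\chi_J$. Then $J<L/2$ and $a_J^2\ge2\Lambda$.

In both cases $t\ge c\Lambda^{-\min\{1,s/(2k)\}}$, which is the required size.

The matrix $W=X_0-(1-t)\chi_1\mathbf 1^T$ has $|W|_2\le2t$. By Lemma 4 and Markov's inequality, with high probability some $R$ equal to $W$ on $\Omega$ satisfies
$$\sqrt{n_2}\,|R|_2\le t/4,\qquad|AR|_2^2\le t^2\Lambda.$$
The interpolant $X'=(1-t)\chi_1\mathbf 1^T+R$ has $\nu(X')\le1-3t/4$, whereas
$$\nu(\hat X)\ge\langle\chi_1\mathbf 1^T,\hat X\rangle\ge1-\sqrt2\,e.$$

By (20), the difference $|Au|_2^2-|AX'|_2^2$ is at least $a_1^2t/2$ in the first case and $a_J^2t^2/2$ in the second. In both cases it is at least $ct|A^2u|_\infty$. Thus (19) gives $|A\hat X|_2>|AX'|_2$ whenever $e/t$ is below a sufficiently small constant.

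**Proof of (b).** Up to scaling, $\mathcal S(X)=\sum_i|D_iX|_1$. Fix a smooth periodic function $u_*(x_1)$ that equals $2$ on $[-1/6,1/6]$, equals $-2$ on $[1/3,2/3]$, and is monotone between these intervals. Because of its plateaus, there is a fixed smooth $z(x_1)$ with $|z|\le1$ and $zD_1u_*=|D_1u_*|$ for all large $L$.

Put $J=\lceil N^{1/d}\rceil<L/2$, $t=J^{-s}$, $g=\sqrt2\cos(2\pi Jx_2)$ and $u=u_*+tg$. Let $R$ equal $t(u_*+g)\mathbf 1^T$ on $\Omega$ and zero elsewhere. Since $pn_2\le\ell^{-2}$ and $pL=N^{1/d}p^{1-1/d}\le J/\ell$,
$$\mathbb E\,n_2|R|_2^2\le Ct^2/\ell^2,\qquad\mathbb E\,\mathcal S(R)\le CtJ/\ell.$$
With high probability, the interpolant $X'=(1-t)u_*\mathbf 1^T+R$ therefore satisfies
$$\nu(X')\le|u_*|_2-3t/4,\qquad\mathcal S(X')\le|D_1u_*|_1+tJ.$$

Testing $\hat X$ against $u_*\mathbf 1^T$, and $D_1\hat X$ against $z\mathbf 1^T$, gives
$$\nu(\hat X)\ge|u_*|_2-2e,\qquad|D_1\hat X|_1\ge|D_1u_*|_1-Ce.$$
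Finally, $D_2^TD_2g=\mu^2g$ and $|D_2g|_\infty\le\sqrt2\,\mu$, where $\mu=2L\sin(\pi J/L)\ge4J$. For $e<t/\sqrt2$, testing $D_2\hat X$ against $(D_2g)\mathbf 1^T$ gives
$$|D_2\hat X|_1\ge\frac\mu{\sqrt2}\langle g\mathbf 1^T,\hat X\rangle\ge2J(t-\sqrt2\,e).$$
If $e\le ct$ with $c$ small, then $\nu(\hat X)>\nu(X')$ and $\mathcal S(\hat X)>\mathcal S(X')$. ∎
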